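# A short proof of the hardness threshold of the ℓ_p Grothendieck problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $\ell_p$ Grothendieck problem asks for the maximum of a quadratic form with zero diagonal on the unit ball of $\ell_p^n$. Kindler, Naor and Schechtman gave a polynomial time $\left(\frac pe+30\log p\right)$-approximation algorithm for $p\ge2$. They also showed, assuming the unique games conjecture, that for constant $p>2$ it is NP-hard to achieve a factor below $\frac pe+\frac14$. Guruswami, Raghavendra, Saket and Wu later removed the conjecture by using Smooth Label Cover.

We give a short proof of this theorem in its unconditional form. The reduction starts from the basic PCP theorem for 3SAT and uses neither Label Cover nor parallel repetition. It takes a tensor power of a linear space attached to the formula, and its soundness comes from comparing the largest and the second largest entries of a vector.

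## 1 Introduction

Let $A=(a_{ij})$ be a real $n\times n$ matrix with zero diagonal, and let $p\ge2$. This paper concerns the complexity of approximating

$$\mathrm{Opt}_p(A):=\max\left\{\sum_{i,j=1}^n a_{ij}x_ix_j:\ x\in\mathbb R^n,\ \sum_{i=1}^n|x_i|^p\le1\right\}.$$

The answer is governed by $\gamma_p:=(\mathbb E|g|^p)^{1/p}$, where $g$ is a standard Gaussian variable.

Kindler, Naor and Schechtman [15] gave a $\left(\frac pe+30\log p\right)$-approximation algorithm. For constant $p>2$ they proved that every constant factor below $\gamma_p^2$ is hard under Khot's unique games conjecture (UGC) [13]. Guruswami, Raghavendra, Saket and Wu [11] proved the same hardness unconditionally. They, and independently Naor and Schechtman [16], also showed that the relaxation used in [15] achieves the factor $\gamma_p^2$; see the survey [14, Section 5]. A proof of the UGC has recently been announced [18], but it plays no role here.

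### 1.1 The result

We give a new proof of the following theorem, which contains Theorem 1.1 of [15]. Inputs to algorithms are rational. To approximate $\mathrm{Opt}_p(A)$ within a factor $\kappa$ means to output a number between $\mathrm{Opt}_p(A)$ and $\kappa\,\mathrm{Opt}_p(A)$.

**Theorem 1.1.** *Given $p\ge2$ and a matrix $A$ with zero diagonal, one can approximate $\mathrm{Opt}_p(A)$ in polynomial time within the factor $\frac{p+2}e\le\frac pe+30\log p$.*

*For every constant $p>2$, it is NP-hard to approximate $\mathrm{Opt}_p(A)$, for symmetric $A$ with zero diagonal, within any constant factor smaller than $\gamma_p^2$. Moreover $\gamma_p^2>\frac pe+\frac14$.*

*In particular, the hardness threshold is $\frac pe(1+o(1))$ as $p\to\infty$.*

### 1.2 The relation to earlier proofs

The simplest earlier route to the hardness result that we know is that of [11]. It starts from Smooth Label Cover, whose hardness rests on the PCP theorem, Raz's parallel repetition theorem [19] and a construction of Khot [12]. The instances must be smooth, have bounded preimages and be weakly expanding. Briët, Regev and Saket [7, Section 3] give a streamlined form of this soundness analysis for related problems. It discards vertices of atypical norm, forms lists of large coordinates at two thresholds, shows that most projections are injective on the lists, and decodes a random labeling. The proof in [15] also decodes from lists, after splitting the Fourier coefficients at each vertex into three groups.

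Here Lemmas 4.3 and 4.4 replace parallel repetition, the smoothness construction and the list decoding together. The only complexity result we cite is the PCP theorem with an unspecified constant gap. The amplification of that gap to $\gamma_p^2$ is proved in full.

We have not found this amplification argument in the literature. The other ingredients are borrowed.

- The algorithm and its Gaussian analysis are from [15, 11, 16]. They are included for completeness.
- Linear functions on the discrete cube, a quadratic penalty, and duplication of variables to remove the diagonal are all used in [15], whose reduction builds on [1].
- Imposing consistency by exact linear equations is the approach of [11], also followed in [7, 5]. Our equations are a real, homogeneous version of the standard affine relaxation of a constraint satisfaction problem (see [4]).
- Tensor powers of subspaces are a familiar way to amplify gaps in Hamming weight [8, 6]. Altering a few random positions in a long tuple of questions goes back to [9, 12].

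### 1.3 About the techniques

Give each clause a vector of seven real weights, one for each assignment that satisfies it, and require these vectors to have consistent marginals. This defines a linear space $H$. A satisfying assignment gives an element of $H$ in which every clause has a single nonzero weight. If the formula is far from satisfiable, then in every element of $H$ the second largest weight of a clause is, on average, comparable to the largest.

Now pass to $H^{\otimes k}$, where each $k$-tuple of clauses has weights indexed by $\{1,\dots,7\}^k$. The preceding statement applies in each of the $k$ directions. One large weight therefore forces, on average, a pair of large weights in every direction. These $k$ pairs are distinct, so the largest weight is small compared with the Euclidean norm. By the central limit theorem, a sum of random signs with such weights is nearly Gaussian, and this produces $\gamma_p$.

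## 2 Preliminaries and notation

Write $[r]=\{1,\dots,r\}$. For a vector $b$ we use the counting norms $|b|_q=(\sum_i|b_i|^q)^{1/q}$ and $|b|_\infty=\max_i|b_i|$, and we put $\langle b,x\rangle=\sum_ib_ix_i$. For a function $f$ on a finite set we use $\|f\|_q=(\mathbb E|f|^q)^{1/q}$. Expectations over finite sets are uniform.

A *formula* is a 3CNF formula with three distinct variables in each clause. Truth values are $\pm1$. A formula is *$\delta$-far* if every assignment violates at least a $\delta$ fraction of its clauses.

**Theorem 2.1** (PCP theorem [2, 3])**.** *There is $\delta\in(0,1)$ such that it is NP-hard to distinguish satisfiable formulas from $\delta$-far formulas.*

We fix this $\delta$ throughout. The next lemma is a form of the central limit theorem.

**Lemma 2.2.** *For $p\ge2$ and $0<\lambda<\gamma_p$ there is $C>0$ such that, for all $r$ and all $b\in\mathbb R^r$,*

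$$\lambda|b|_2\le\left(\mathbb E_{x\in\{-1,1\}^r}|\langle b,x\rangle|^p\right)^{1/p}+C|b|_\infty.$$

*Proof.* Otherwise, for every $j\ge1$ there is $b^j$ with $|b^j|_2=1$, $|b^j|_\infty<\lambda/j$ and $\mathbb E|\langle b^j,x\rangle|^p<\lambda^p$. The characteristic function $\prod_i\cos(tb^j_i)$ tends to $e^{-t^2/2}$, so $\langle b^j,x\rangle$ tends to $g$ in distribution. Fatou's lemma gives $\gamma_p\le\lambda$, a contradiction. □

The following estimate serves only to express the result in terms of $p/e$. Note that $(\ln2)/e>1/4$.

**Lemma 2.3.** *For $p\ge2$ we have $\frac{p+\ln2}e\le\gamma_p^2\le\frac{p+1}e$.*

*Proof.* Stirling's formula [17, §5.11] states that for $x>0$,

$$\Gamma(x)=\sqrt{2\pi}\,x^{x-1/2}e^{-x+\theta/(12x)}\qquad\text{with}\qquad1-\frac1{30x^2}\le\theta\le1.$$

Substitute this into $\gamma_p^p=2^{p/2}\Gamma\left(\frac{p+1}2\right)/\sqrt\pi$. With $\beta=1-\ln2=0.306\ldots$ and some $\theta\in[0.98,1]$, we obtain

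$$e\gamma_p^2=(p+1)e^{-u},\qquad\text{where}\qquad(p+1)u=\beta-\frac{\theta/3-\beta}p\in[0,\beta].$$

Now use $1-u\le e^{-u}\le1$. □

## 3 A $(\gamma_p^2+\varepsilon)$ approximation algorithm

We may assume that $A$ is symmetric and nonzero. Let $K$ be the set of positive semidefinite $n\times n$ matrices $X$ with $\sum_iX_{ii}^{p/2}\le1$. It is compact, and it is convex because $p\ge2$. Put

$$\mathrm{Vec}_p(A):=\max_{X\in K}\sum_{i,j}a_{ij}X_{ij}.$$

**Theorem 3.1** ([11, 16])**.** $\mathrm{Opt}_p(A)\le\mathrm{Vec}_p(A)\le\gamma_p^2\,\mathrm{Opt}_p(A)$.

*Proof.* For the first inequality take $X=xx^{\mathsf T}$. For the second, let $G$ be a centered Gaussian vector whose covariance is an optimal $X$. Then $\mathbb E|G|_p^p=\gamma_p^p\sum_iX_{ii}^{p/2}\le\gamma_p^p$. Homogeneity and Jensen's inequality give

$$\mathrm{Vec}_p(A)=\mathbb E\langle AG,G\rangle\le\mathrm{Opt}_p(A)\,\mathbb E|G|_p^2\le\gamma_p^2\,\mathrm{Opt}_p(A).\qquad\square$$

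To compute $\mathrm{Vec}_p(A)$ we use the ellipsoid method [10, Chapter 4]. Given a convex body with a polynomial time weak membership test and with known inner and outer balls, it maximizes a linear function up to additive error $\eta$, in time polynomial in the input length and $\log(1/\eta)$.

Weak membership in $K$ is tested by checking semidefiniteness and approximating the $\ell_{p/2}$ norm of the diagonal. Among symmetric matrices with the Frobenius norm, $K$ contains the ball of radius $\frac1{2n}$ about $\frac1{2n}I$ and lies in the ball of radius $n$ about $0$. The vectors $(e_i\pm e_j)/\sqrt2$ show that $\mathrm{Opt}_p(A)\ge\max_{i,j}|a_{ij}|$, so additive error can be converted to relative error.

We thus approximate $\mathrm{Opt}_p(A)$ within $\gamma_p^2+\varepsilon$ for any fixed $\varepsilon>0$. Taking $\varepsilon=1/4$ and applying Lemma 2.3 proves the first part of Theorem 1.1.

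**Remark 3.2.** The vector $x=G/|G|_p$ supplies an approximate maximizer. For $0<\varepsilon<1$, let $\mathcal E$ be the event that $\langle Ax,x\rangle\ge(1-\varepsilon)\gamma_p^{-2}\mathrm{Vec}_p(A)$. Splitting $\mathbb E\langle AG,G\rangle$ according to $\mathcal E$ gives $\varepsilon\le\mathbb E[|G|_p^2\mathbf 1_{\mathcal E}]$. Minkowski's inequality gives $\mathbb E|G|_p^{2p}\le\gamma_{2p}^{2p}$, hence $\mathbb E|G|_p^4\le\gamma_{2p}^4$. By Cauchy–Schwarz, $\Pr[\mathcal E]\ge\varepsilon^2/\gamma_{2p}^4$.

## 4 NP-hardness

**Theorem 4.1.** *Fix $p>2$, a number $\rho\in(1,\gamma_p)$ and an integer $L\ge1$. A formula $\varphi$ can be transformed in polynomial time into a symmetric rational $n\times n$ matrix $A$ with zero diagonal, so that:*

- Completeness: *if $\varphi$ is satisfiable, then $n^{2/p}\,\mathrm{Opt}_p(A)\ge1-1/L$.*
- Soundness: *if $\varphi$ is $\delta$-far, then $n^{2/p}\,\mathrm{Opt}_p(A)\le(1+1/L)^2\rho^{-2}+1/L$.*

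Together with Lemma 2.3, the following corollary gives the rest of Theorem 1.1.

**Corollary 4.2.** *For constants $p>2$ and $1\le\kappa<\gamma_p^2$, approximating $\mathrm{Opt}_p(A)$ within $\kappa$ is NP-hard for symmetric $A$ with zero diagonal.*

*Proof.* Take $\rho$ so close to $\gamma_p$, and $L$ so large, that the ratio of the two bounds in Theorem 4.1 exceeds $\kappa$. A $\kappa$-approximation then separates the two cases of Theorem 2.1. □

(This comparison uses $n^{2/p}$ to constant relative precision, which is routine to compute for rational $p$. For an arbitrary real $p$, the assumed approximation algorithm supplies it. Run it on the adjacency matrix of the complete graph on $\ell=n^j$ vertices, whose optimum is $(\ell-1)\ell^{1-2/p}$, with $j$ a large constant.)

### 4.1 The reduction

**The parameter $k$.** Fix $\lambda\in(\rho,\gamma_p)$ and let $C$ be given by Lemma 2.2. Fix an integer $k$, independent of $\varphi$, such that

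$$\frac{18\,C}{\delta k^{1/4}}\le\lambda-\rho.\tag{1}$$

**The space $H$.** Identify the clauses of $\varphi$ with $[m]$. For a clause $c$, let $\alpha_{c,1},\dots,\alpha_{c,7}$ be the assignments to its three variables that satisfy it. Let $H$ be the linear space of all $z=(z_c)_{c\in[m]}$, with $z_c\in\mathbb R^7$, for which there are real numbers $\mu$ and $(y_v)_v$ such that

$$\sum_{i=1}^7z_c(i)=\mu\qquad\text{and}\qquad\sum_{i=1}^7z_c(i)\,\alpha_{c,i}(v)=y_v\tag{2}$$

for every clause $c$ and every variable $v$ of $c$.

**The tensor power.** The space $H^{\otimes k}$ consists of arrays $a=(a_S)_{S\in[m]^k}$ with $a_S\in\mathbb R^{[7]^k}$. It is spanned by the products

$$a_S(\sigma)=\prod_{t=1}^kz^t_{S_t}(\sigma_t),\qquad z^1,\dots,z^k\in H.\tag{3}$$

**The quadratic form.** Let $\Omega=[m]^k\times\{-1,1\}^{[7]^k}$ and $N=|\Omega|$. Let $W\subseteq\mathbb R^\Omega$ be the space of the functions

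$$f_a(S,x):=\langle a_S,x\rangle,\qquad a\in H^{\otimes k}.$$

Let $P$ be the orthogonal projection onto $W$, and for $f\in\mathbb R^\Omega$ put

$$Q(f):=\|Pf\|_2^2-NL^2\|f-Pf\|_2^2,\qquad M:=\max_{\|f\|_p\le1}Q(f).$$

We estimate $M$ in Sections 4.2 and 4.3, and pass from $Q$ to $A$ in Section 4.4.

**Running time.** Since $k$ is constant, $N=O(m^k)$. Gaussian elimination gives a rational basis of $H$, and products of basis vectors give a basis of $W$. Hence $P$ and $Q$ are rational and can be computed in polynomial time.

### 4.2 Completeness

Suppose that the assignment $\xi$ satisfies $\varphi$. Let $z_c(i)=1$ if $\alpha_{c,i}$ agrees with $\xi$, and $z_c(i)=0$ otherwise. Then (2) holds with $\mu=1$ and $y=\xi$. Take $z^1=\dots=z^k=z$ in (3). Every $a_S$ is then a standard basis vector, so $f_a\in W$ takes only the values $\pm1$. Thus $\|f_a\|_p=Q(f_a)=1$, and

$$M\ge1.\tag{4}$$

### 4.3 Soundness

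For $u\in\mathbb R^7$, let $s(u)$ be the second largest of $|u(1)|,\dots,|u(7)|$, counted with multiplicity.

**Lemma 4.3.** *If $\varphi$ is $\delta$-far, then for every $z\in H$ and every clause $c$,*

$$|z_c|_\infty\le6\,s(z_c)+\frac{12}\delta\,\mathbb E_{d\in[m]}\,s(z_d).$$

*Proof.* Replacing $z$ by $-z$ if necessary, assume that $\mu\ge0$ in (2). Choose an assignment $\xi$ with $\xi_vy_v\ge0$ for all $v$.

Let $d$ be a clause violated by $\xi$, and let $i$ maximize $|z_d(i)|$. Since $\alpha_{d,i}$ satisfies $d$, some variable $v$ of $d$ has $\alpha_{d,i}(v)=-\xi_v$. By (2),

$$\mu\le\mu+\xi_vy_v=\sum_{j=1}^7z_d(j)\bigl(1+\xi_v\alpha_{d,j}(v)\bigr)\le12\,s(z_d),$$

because the term $j=i$ vanishes. At least a $\delta$ fraction of the clauses are violated, so $\delta\mu\le12\,\mathbb E_d\,s(z_d)$. Finally, the entries of $z_c$ sum to $\mu$, so $|z_c|_\infty\le\mu+6\,s(z_c)$. □

**Lemma 4.4.** *If $\varphi$ is $\delta$-far, then every $a\in H^{\otimes k}$ satisfies*

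$$\left(\mathbb E_S|a_S|_\infty^2\right)^{1/2}\le\frac{18}{\delta k^{1/4}}\left(\mathbb E_S|a_S|_2^2\right)^{1/2}.$$

*Proof.* For $t\in[k]$ define

$$w_t(S):=\max\left\{|a_S(\sigma)\,a_S(\tau)|^{1/2}:\ \sigma,\tau\in[7]^k\text{ differ in coordinate }t\text{ and nowhere else}\right\}.$$

Different values of $t$ involve different pairs $(\sigma,\tau)$. Hence $\sum_tw_t(S)^4\le\sum_{\sigma,\tau}a_S(\sigma)^2a_S(\tau)^2=|a_S|_2^4$, and Cauchy–Schwarz gives

$$\frac1k\sum_{t=1}^kw_t(S)^2\le\frac{|a_S|_2^2}{\sqrt k}.\tag{5}$$

Now fix $S$ and $t$, and choose $\sigma$ with $|a_S(\sigma)|=|a_S|_\infty$. Write $S^{t\to d}$ for $S$ with its $t$-th entry replaced by $d$, and similarly $\sigma^{t\to i}$. The slice

$$z_d(i):=a_{S^{t\to d}}(\sigma^{t\to i}),\qquad d\in[m],\ i\in[7],$$

belongs to $H$. Indeed, for fixed $S,\sigma,t$ this formula is linear in $a$, and it sends the product (3) to a multiple of $z^t$.

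We have $|z_{S_t}|_\infty=|a_S|_\infty$ by the choice of $\sigma$, and $s(z_d)\le w_t(S^{t\to d})$ by the definition of $w_t$. Lemma 4.3 with $c=S_t$ therefore gives

$$|a_S|_\infty\le6\,w_t(S)+\frac{12}\delta\,\mathbb E_d\,w_t(S^{t\to d}).$$

This holds for every $S$. Averaging over one coordinate does not increase the $L_2$ norm, so

$$\left(\mathbb E_S|a_S|_\infty^2\right)^{1/2}\le\left(6+\frac{12}\delta\right)\|w_t\|_2\le\frac{18}\delta\|w_t\|_2.$$

Square this, average over $t$, and apply (5). □

**Bounding $M$.** Suppose that $\varphi$ is $\delta$-far, and let $a\in H^{\otimes k}$. For every $S$, Lemma 2.2 gives

$$\lambda|a_S|_2\le\|f_a(S,\cdot)\|_p+C|a_S|_\infty.$$

Take $L_2$ norms over $S$. We have $\mathbb E_S|a_S|_2^2=\|f_a\|_2^2$, and $\mathbb E_S\|f_a(S,\cdot)\|_p^2\le\|f_a\|_p^2$ because $p\ge2$. Lemma 4.4 and (1) thus yield $\lambda\|f_a\|_2\le\|f_a\|_p+(\lambda-\rho)\|f_a\|_2$. In other words,

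$$\rho\|h\|_2\le\|h\|_p\qquad\text{for all }h\in W.\tag{6}$$

Let $f$ attain $M$. Then $Q(f)\ge Q(0)=0$ and $\|Pf\|_2\le\|f\|_2\le1$, so

$$\|f-Pf\|_p\le\max_\Omega|f-Pf|\le\sqrt N\,\|f-Pf\|_2\le1/L.$$

Hence $\|Pf\|_p\le1+1/L$, and (6) gives

$$M\le\|Pf\|_2^2\le(1+1/L)^2\rho^{-2}.\tag{7}$$

### 4.4 Removing diagonal entries

Put $D=NL^3$ and $n=ND$. For $F:\Omega\times[D]\to\mathbb R$, let $\bar F(\omega)=\mathbb E_{j\in[D]}F(\omega,j)$. The map $F\mapsto\bar F$ takes the unit ball of $\|\cdot\|_p$ onto the unit ball, so the maximum of $Q(\bar F)$ over $\|F\|_p\le1$ is still $M$. Let $A$ be the symmetric matrix of the form $F\mapsto Q(\bar F)$, with its diagonal replaced by zeros.

The coefficient of $F(\omega,j)^2$ in $Q(\bar F)$ is $Q(\mathbf 1_{\{\omega\}})/D^2$. Since $\|\mathbf 1_{\{\omega\}}\|_2^2=1/N$, we have $|Q(\mathbf 1_{\{\omega\}})|\le L^2$. Thus, whenever $\|F\|_p\le1$,

$$\left|\langle AF,F\rangle-Q(\bar F)\right|\le\frac{L^2}{D^2}\,n\,\|F\|_2^2\le\frac1L.$$

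The maximum of $\langle AF,F\rangle$ over $\|F\|_p\le1$ equals $n^{2/p}\,\mathrm{Opt}_p(A)$, so this number is within $1/L$ of $M$. Together with (4) and (7), this proves Theorem 4.1, and hence Theorem 1.1. □

## 5 Discussion and open problems

- Lemma 4.4 does not involve $p$, and it also applies to exponents $1\le q<2$. For $\lambda>\gamma_q$, the proof of Lemma 2.2, with uniform integrability in place of Fatou's lemma, gives $(\mathbb E|\langle b,x\rangle|^q)^{1/q}\le\lambda|b|_2+C|b|_\infty$. So, for large $k$, the $L_2\to L_q$ norm of $P$ is $1$ if $\varphi$ is satisfiable and at most $\gamma_q+\varepsilon$ if $\varphi$ is $\delta$-far. This recovers the hardness of the real $2\to q$ norm from [7] (for $q=1$) and [5], again without parallel repetition.

- The reduction has size $m^{O(k)}$, and (1) makes $k$ proportional to $\delta^{-4}$. The initial gap must therefore be constant. Can the hardness part of Theorem 1.1 be proved without the PCP theorem, as was done in [6] for finding sparse vectors in a subspace?
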